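# Survival and dissolution of manifold eigenvectors in the augmentation graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral contrastive learning represents data by eigenvectors of an augmentation graph. We study the unnormalized augmentation graph Laplacian of Li and Neuman when the augmentation noise is comparable to the bandwidth of the edge weights. Outlying augmentations then place about $N_n$ spurious eigenvalues below a given Laplace–Beltrami eigenvalue, where $N_n$ can be a power of the sample size $n$. We ask whether the corresponding eigenfunction is still close to an eigenvector of the graph. For a simple eigenvalue, we prove that it is if and only if $N_n=o(\sqrt n)$. When $N_n\asymp\sqrt n$, we find the limiting law of the overlaps in closed form. When $N_n\gg\sqrt n$, the eigenfunction spreads, with a Cauchy profile, over order $N_n^2/n$ consecutive eigenvectors. The results hold in every intrinsic dimension $m$ and for every bandwidth $n^{-\beta}$ with $0<\beta<1/m$. As an application, we determine the embedding dimension at which a linear probe recovers the eigenfunction.

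## 1 Introduction

Contrastive learning extracts features from unlabeled data by comparing perturbed copies of the samples. HaoChen et al. (2021) modeled this procedure as the spectral embedding of an *augmentation graph*, whose weights measure how plausibly two augmented points share a natural parent.

Li and Neuman (2025) considered this graph for natural data on a manifold. Their construction separates the size $\varepsilon_{\rm p}$ of the augmentation noise from the bandwidth $\varepsilon_{\rm w}$ of the weights, and their analysis takes $\varepsilon_{\rm p}\ll\varepsilon_{\rm w}$. In a simulation with $\varepsilon_{\rm p}=\varepsilon_{\rm w}$, they found that the first nontrivial eigenvectors miss the bottleneck of a dumbbell.

A familiar mechanism can spoil the first eigenvectors. An augmentation far from the manifold has a small degree, and so it produces a small eigenvalue. This does not tell us what has happened to the geometric eigenvector, and we therefore ask:

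> *When outlying augmentations fill the bottom of the spectrum, does a Laplace–Beltrami eigenfunction survive as an eigenvector of higher index, or is it destroyed?*

Both occur, and the boundary is sharp. Let $\varepsilon_{\rm w}=n^{-\beta}$ and $\theta=\varepsilon_{\rm p}^2/\varepsilon_{\rm w}^2$. The expected number of outliers whose degree lies below a fixed eigenvalue is $n^{1-2\beta/\theta+o(1)}$, so they appear at $\theta=2\beta$. We show that the eigenvector survives up to exactly twice this noise variance, $\theta=4\beta$, and we describe how it then breaks up. The contributions concern two areas.

**Manifold learning.** Spectral convergence theorems such as those of Burago et al. (2014) and Calder and García Trillos (2022) identify graph eigenvectors through a spectral gap. For noisy samples, Ageev and Aizenbud (2026) prove convergence of the first eigenvectors of the unnormalized Laplacian when the noise is bounded and small relative to the bandwidth. At fixed bandwidth, the consistency theorem of von Luxburg et al. (2008) requires the eigenvalue to avoid the range of the degree function. For random conductances on a lattice, Flegel (2016) and Flegel et al. (2017) locate the transition between homogenized and trapped *lowest* eigenvectors.

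Our results concern the regime beyond such a transition. The eigenvalue lies inside the range of the degrees, its index is a power of $n$, and the surrounding gaps are polynomially small.

The closest earlier work is by Aizenman, Shamis and Warzel (2015). They study a Gaussian diagonal matrix plus a rank-one term. Its extended state enters the spectrum of the diagonal at coupling $1$ and hybridizes beyond coupling $\sqrt2$. The mechanism, including the factor two in the variance, is the same as ours. Their matrix has an exact scalar characteristic equation, whereas a geometric graph has none. Its outliers interact through the rest of the graph, and in general their levels are shifted by much more than their spacing. Our main task is to derive a scalar equation in spite of this.

The Poisson sums in our limit are marked versions of those studied by Aizenman and Warzel (2015). A law of the same form as our critical law appears in the physical theory of molecular "dilution factors" (Leitner and Wolynes, 1996).

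**Contrastive learning.** Minimizers of the spectral loss span the first eigenvectors of the graph. We show that a linear probe needs embedding dimension $(1+o(1))N_n$ to recover the eigenfunction. In the dissolved regime, its error decreases along an arctangent as the dimension passes this value.

### 1.1 An example

Take a surface and $\varepsilon_{\rm w}=n^{-1/6}$. At $\theta=1/2$, an eigenfunction with simple eigenvalue is recovered by a single eigenvector, whose index is $n^{1/3+o(1)}$. At $\theta=1$, every eigenvector is asymptotically orthogonal to it. It is then carried by a block of $n^{1/3+o(1)}$ eigenvectors near index $n^{2/3+o(1)}$.

The latter exponents are those of the unsuccessful simulation of Li and Neuman. That simulation uses a shorter edge cutoff than we allow, so the comparison is only suggestive.

### 1.2 Outline

Sections 2 and 3 introduce the graph and the setting, and Section 4 states the results. Section 5 analyzes the graph without the vertices whose degree is close to the eigenvalue. Section 6 restores these vertices, and Section 7 proves the theorems. Two supporting lemmas are proved in the Appendix.

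## 2 Preliminary

### 2.1 Augmented data and augmentation graph Laplacian

Let $\mathcal M\subset\mathbb R^d$ be a smooth, closed, connected manifold of dimension $1\le m<d$, and put $\nu=(d-m)/2$. Let $d\mu=\rho\,d\mathcal V$ be a probability measure on $\mathcal M$ with a smooth positive density. We draw $x_1,\dots,x_n$ independently from $\mu$. We augment each point once, independently, to obtain $\bar x_i\sim N(x_i,\varepsilon_{\rm p}^2I_d)$.

Write $s=\varepsilon_{\rm w}$ and $\theta=\varepsilon_{\rm p}^2/s^2$. The edge weight of Li and Neuman is
$$
\omega(y,y')=\int_{\mathcal M}e^{-(\|y-x\|^2+\|y'-x\|^2)/2s^2}\,d\mu(x)\ \le\ e^{-\|y-y'\|^2/4s^2}. \tag{2.1}
$$
We use the following constant multiple of it:
$$
W(y,y')=\frac1{ns^2}\int_{\mathcal M} g_y\,g_{y'}\,d\mu,\qquad g_y(x)=\frac{(1+\theta)^\nu}{(2\pi s^2)^{m/2}}\,e^{-\|y-x\|^2/2s^2}.
$$
Set $W_{ij}=W(\bar x_i,\bar x_j)$. For a connectivity parameter $\varepsilon$, the augmentation graph Laplacian is
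$$
(\mathcal L_{\rm aug}u)_i=\sum_{j:\,\|\bar x_i-\bar x_j\|\le\varepsilon}W_{ij}(u_i-u_j).
$$
For $V\subset\{1,\dots,n\}$, let $L_V$ be the Laplacian on $V$ with weights $W_{ij}$ and no cutoff. The continuum operator is
$$
\Delta_\rho\psi=-\rho^{-1}\operatorname{div}(\rho^3\nabla\psi)
$$
on $L^2(\mu)$. Its energy is $\mathcal E_{\mathcal M}(\psi)=\int|\nabla\psi|^2\rho^2d\mu$, and its eigenvalues are $0=\lambda_1<\lambda_2\le\cdots$.

**Remark 1.** The matrix of Li and Neuman is a constant times $(s/\varepsilon)^{m+2}\mathcal L_{\rm aug}$, so it has the same eigenvectors. Their normalization and limit operator come from treating $\omega$ as nearly constant over distances of order $\varepsilon$. By (2.1), this is not valid when $s\ll\varepsilon$. We use their graph, but none of their consistency statements.

### 2.2 Basic assumptions and convention

**Parameters.** Put $\ell=\log n$. We assume that
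$$
s=n^{-\beta}\ \text{ with }\ 0<\beta<1/m,\qquad \theta=\theta_n\to\theta_\infty\in(0,\infty),\qquad s\ell\le\varepsilon\le\infty. \tag{2.2}
$$

**Constants.** Constants $C,c>0$ do not depend on $n$, which is always large. The symbol $\delta$ stands for $n^{-c}$, where $c>0$ may change at each occurrence. We write $X\lesssim Y$ for $X\le\ell^CY$. Thus $X\lesssim\delta$ implies $X\le\delta$.

A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. An event is *overwhelming* if its complement has negligible probability. By (2.1) and (2.2), the norm of $\mathcal L_{\rm aug}-L_{\{1,\dots,n\}}$ is negligible.

**Norms.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_1$ for the trace norm. Vectors and matrices indexed by a subset of the vertices are extended by zero. The coordinate vectors are $e_j$.

**The tube.** With overwhelming probability, every $\bar x_i$ lies in $\mathcal N=\{y:\operatorname{dist}(y,\mathcal M)\le s\ell\}$. We condition on this event, which leaves the points i.i.d. For $y\in\mathcal N$ we write $y=Q_y+h_y$, where $Q_y$ is the nearest point of $\mathcal M$. A subscript $i$ refers to $y=\bar x_i$.

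## 3 Setup

### 3.1 Setting for the overlaps

**Setting 1.** Assume (2.2). Let $\lambda=\lambda_l>0$ be a simple eigenvalue of $\Delta_\rho$, with eigenfunction $f$ normalized in $L^2(\mu)$. Let $\hat u_1,\dots,\hat u_n$ be an orthonormal eigenbasis of $\mathcal L_{\rm aug}$, with eigenvalues $\hat\lambda_1\le\dots\le\hat\lambda_n$. Define the *overlaps*
$$
O_j=\langle\hat u_j,\mathbf f\rangle^2/\|\mathbf f\|^2,\qquad \mathbf f=n^{-1/2}(f(Q_i))_{i\le n},
$$
which sum to one. For $r=0,1,2$, put
$$
A_r=\int|f|^r\rho^{-2/\theta_\infty}d\mu,\qquad p_n=\frac{(2\log(1/s))^{\nu-1}}{\Gamma(\nu)\,\theta^\nu\lambda}\Big(\frac{\lambda s^2}{(1+\theta)^\nu}\Big)^{1/\theta},
$$
and
$$
N_n=\theta\lambda A_0\,np_n,\qquad \chi_n=\sqrt{2\pi n}\,\lambda A_1p_n,\qquad \gamma_n=\pi\lambda^2A_2\,p_n,\qquad M_n=A_0\,np_n\gamma_n .
$$
Assume that $\chi_n\to\chi\in[0,\infty]$, as is always the case along a subsequence.

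Note that $\chi_n\asymp N_n/\sqrt n$ and $M_n\asymp N_n^2/n$. We examine the spectrum at the scale
$$
\eta=n^{-1/2}\ \text{ if }\chi<\infty,\qquad \eta=p_n\ \text{ if }\chi=\infty .
$$
In both cases $c\max\{p_n,n^{-1/2}\}\le\eta\le\delta$.

### 3.2 Setting for the degrees

For $y\in\mathcal N$, define
$$
a(y)=(1+\theta)^\nu e^{-\|h_y\|^2/2s^2},\qquad \hat g_y=g_y/a(y),\qquad D(y)=s^{-2}\rho(Q_y)^2a(y).
$$
The number $D(y)$ approximates the degree of $y$. We call $y$ *resonant* if $|D(y)-\lambda|\le1/\ell$. Let $\mathcal R$ be the set of resonant vertices and $B$ its complement. The next lemma is proved in Appendix A.

**Lemma 2.** *(i) For $y,y'\in\mathcal N$ and $x\in\mathcal M$,*
$$
\hat g_y(x)=\frac{e^{-(1+O(s\ell))\|Q_y-x\|^2/2s^2}}{(2\pi s^2)^{m/2}},\qquad W(y,y')\le\frac{CD(y)a(y')}{ns^m}\,e^{-\|Q_y-Q_{y'}\|^2/10s^2}. \tag{3.1}
$$

*(ii) For $t\in[\lambda/2,2\lambda]$, the triple $(Q_i,h_i/\|h_i\|,D_i)$ has density $q(x)(1+O(\delta+|t-\lambda|))$ with respect to $\mu(dx)$, the uniform law on normal directions, and $dt$. Here $q(x)=(1+o(1))p_n\rho(x)^{-2/\theta_\infty}$ uniformly in $x$. Moreover, $n\mathbb P(D_i\le t)=(1+o(1))N_n$ when $t=\lambda+o(1)$.*

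*(iii) There are $T=n^{c_1}$, with $c_1>0$, and an overwhelming event $\Omega$ with the following properties. Let $V_0=\{i:D_i>T\}$ and $V\supset V_0$. For every $x\in\mathcal M$ and every unit $v\in T_x\mathcal M$, each of*
$$
r_V(x):=\frac1n\sum_{i\in V}g_i(x),\qquad \frac1n\sum_{i\in V}\hat g_i(x),\qquad \frac1{ns^2}\sum_{i\in V}g_i(x)\langle v,\bar x_i-x\rangle^2 \tag{3.2}
$$
*equals $\rho(x)+O(\delta)$. For every $y\in\mathcal N$,*
$$
\sum_{j\in V}W(y,\bar x_j)=D(y)\big(1+O(\delta/T)\big),\qquad \sum_{j\notin V_0}W(y,\bar x_j)\le\delta/T. \tag{3.3}
$$
*Finally, $n-\#V_0\le\delta n$ and $\#\mathcal R\le Cn\eta/\ell$.*

## 4 Main results

**A survival threshold.** The first result covers all three regimes with one formula. It is proved in Section 7.2.

**Theorem 3.** *Assume Setting 1, and let $Z$ be a standard Gaussian variable. For every continuous $\Psi:[0,1]\to\mathbb R$,*
$$
\mathbb E\sum_{j=1}^nO_j\Psi(O_j)\longrightarrow\mathbb E\,\Psi\Big(\frac{Z^2}{Z^2+\chi^2}\Big). \tag{4.1}
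$$
*In particular, $\max_jO_j\to1$ in probability if and only if $\chi=0$, and $\max_jO_j\to0$ in probability if and only if $\chi=\infty$. If $0<\chi<\infty$ and $1/2\le t<1$, then*
$$
\mathbb P\big(\max_jO_j>t\big)\longrightarrow\mathbb E\Big[\Big(1+\frac{\chi^2}{Z^2}\Big)\mathbf 1\Big\{Z^2>\frac{t\chi^2}{1-t}\Big\}\Big]. \tag{4.2}
$$

For fixed $\theta$ we have $\chi_n\asymp n^{1/2-2\beta/\theta}\ell^{\nu-1}$. The eigenvector therefore survives for $\theta<4\beta$ and dissolves for $\theta>4\beta$. At $\theta=4\beta$, it survives in codimension one, is critical in codimension two, and dissolves in higher codimension.

**A line shape.** The second result describes the dissolved eigenvector by a Breit–Wigner law, whose width $\gamma_n$ is the one predicted by Fermi's golden rule. It is proved in Section 7.1.

**Theorem 4.** *Assume Setting 1 with $\chi=\infty$. There is a random $\lambda_*$, with $|\lambda_*-\lambda|\le n^{-c}$ with overwhelming probability, such that for every bounded interval $J$,*
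$$
\sum_{j:\,\hat\lambda_j\in\lambda_*+\gamma_nJ}O_j\to\int_J\frac{dx}{\pi(1+x^2)},\qquad \frac{\#\{j:\hat\lambda_j\in\lambda_*+\gamma_nJ\}}{M_n}\to|J|
$$
*in probability.*

**A linear probing result.** Fix $a_0>\|\mathcal L_{\rm aug}\|$. Let $Y^*\in\mathbb R^{n\times k}$ minimize the spectral loss $\|YY^\top-a_0I+\mathcal L_{\rm aug}\|_F^2$, and put
$$
\operatorname{err}(k)=\min_{v\in\mathbb R^k}\|Y^*v-\mathbf f\|^2/\|\mathbf f\|^2 .
$$

**Theorem 5.** *Assume Setting 1 with $N_n\to\infty$. In probability, $\operatorname{err}(k_n)\to1$ if $\limsup k_n/N_n<1$, and $\operatorname{err}(k_n)\to0$ if $\liminf k_n/N_n>1$. If $\chi=\infty$, there is a random integer $k_*=(1+o_{\mathbb P}(1))N_n$ such that, for every $x\in\mathbb R$,*
$$
\operatorname{err}\big(k_*+\lfloor xM_n\rfloor\big)\to\frac12-\frac1\pi\arctan x\quad\text{in probability.}
$$

The proof is in Section 7.3. We do not treat multiple eigenvalues, several views of one datum, or a growing ambient dimension.

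## 5 Spectral consistency away from resonance

Throughout this section we work on $\Omega$.

**Proposition 6.** *For every $V\supset V_0$,*
$$
\big\|L_V-L_{V_0}\oplus\operatorname{diag}(D_i)_{i\in V\setminus V_0}\big\|\le\delta. \tag{5.1}
$$
*The first $l+1$ eigenvalues of $L_{V_0}$ are within $\delta$ of $\lambda_1,\dots,\lambda_{l+1}$. The matrix $L_B$ has exactly one eigenvalue $\lambda_*$ within $1/(2\ell)$ of $\lambda$. This eigenvalue and a corresponding unit eigenvector $\phi$ satisfy $|\lambda_*-\lambda|\le\delta$ and $\|\phi-\mathbf f\|\le\delta$.*

We also need an entrywise bound, which is proved in Appendix B.

**Lemma 7.** $\max_j|\phi_j|\lesssim n^{-1/2}$.

### 5.1 From augmentation graph to manifold

We use the interpolation strategy of Burago et al. (2014). The product form of the weights supplies a convenient interpolation map.

Let $V\supset V_0$ and $r=r_V$. For $x\in\mathcal M$, give the vertex $i\in V$ the probability $g_i(x)/(nr(x))$. Let $\mathcal Iu(x)$ and $\operatorname{Var}_x(u)$ be the mean and variance of $u\in\mathbb R^V$ under this law. By the definition of $W$,
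$$
\mathcal E_V(u):=\frac1nu^\top L_Vu=\frac1{s^2}\int\operatorname{Var}_x(u)\,r(x)^2\,d\mu(x). \tag{5.2}
$$
For a unit tangent vector $v$, differentiation gives
$$
\partial_v\mathcal Iu(x)=s^{-2}\operatorname{Cov}_x\big(u_i,\langle v,\bar x_i-x\rangle\big).
$$
By Cauchy–Schwarz and (3.2), $|\nabla\mathcal Iu|^2\le(1+\delta)s^{-2}\operatorname{Var}_x(u)$. Hence
$$
\mathcal E_{\mathcal M}(\mathcal Iu)\le(1+\delta)\,\mathcal E_V(u). \tag{5.3}
$$

Conversely, let $\|\psi\|_{C^2}\le C$. If $\|Q_i-x\|\le s\ell$, then
$$
\psi(Q_i)-\psi(x)=\langle\nabla\psi(x),\bar x_i-x\rangle+O(s^2\ell^2).
$$
The remaining vertices have negligible probability. Bounding the variance by the second moment about $\psi(x)$, we obtain
$$
\mathcal E_V(\psi(Q_\cdot))\le\mathcal E_{\mathcal M}(\psi)+\delta. \tag{5.4}
$$

### 5.2 Proof of Proposition 6

*Step 1: the vertices of high degree.* Equip $V_0\times\mathcal M$ with the measure $n^{-1}\hat g_i(x)\,d\mathcal V(x)$, and let $\|\cdot\|_*$ be its $L^2$ norm. By (3.1) and (3.2), up to factors $1+O(\delta)$, this norm equals $n^{-1/2}\|u\|$ on functions of $i$ and the $L^2(\mu)$ norm on functions of $x$. On $V_0$ we have $s^{-2}g_i\ge cT\hat g_i$. Thus (5.2) and (3.1) give
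$$
\|u-\mathcal Iu\|_*^2\le C\,\mathcal E_{V_0}(u)/T,\qquad \|\psi(Q_\cdot)-\psi\|_*\le Cs\|\psi\|_{C^1}. \tag{5.5}
$$

Let $j\le l+1$. Apply (5.4) and (5.5) on the span of the first $j$ eigenfunctions. The min-max principle gives $\lambda_j(L_{V_0})\le\lambda_j+\delta$. By (5.5), the map $u\mapsto\sqrt n\,\mathcal Iu$ then preserves norms up to $1+O(\delta)$ on the span of the first $j$ eigenvectors. So (5.3) gives $\lambda_j\le\lambda_j(L_{V_0})+\delta$.

Let $P_j'$ be the orthogonal projection onto the image of this span, and $P_j$ the projection onto the first $j$ eigenfunctions. Gram–Schmidt and (5.3) show that the trace of $\mathcal E_{\mathcal M}$ on the range of $P_j'$ is at most $\sum_{i\le j}\lambda_i+\delta$. Expansion in eigenfunctions shows that the same trace is at least
$$
\sum_{i\le j}\lambda_i+\tfrac12(\lambda_{j+1}-\lambda_j)\|P_j'-P_j\|_{\rm HS}^2 .
$$
Take $j=l-1$ and $j=l$. It follows that the $l$th unit eigenvector $u$, suitably signed, satisfies $\|\sqrt n\,\mathcal Iu-f\|_{L^2(\mu)}\le\delta$. By (5.5) and $n-\#V_0\le\delta n$, we get $\|u-\mathbf f\|\le\delta$.

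*Step 2: the vertices of low degree.* By (3.3), the matrix $(W_{ij})_{i\in V\setminus V_0,\,j\in V}$ has row sums at most $2T$ and column sums at most $\delta/T$. Its norm is therefore at most $\delta$, by the Schur test. Also by (3.3), passing from $V_0$ to $V$ changes the degrees in $V_0$ by at most $\delta$. The degree of each $i\in V\setminus V_0$ is $D_i+O(\delta)$. This proves (5.1).

For $V=B$, the diagonal entries $D_i$ in (5.1) are at distance at least $1/\ell$ from $\lambda$. Weyl's inequality and the Davis–Kahan theorem give the remaining claims. ∎

## 6 Decoupling of the resonant vertices

Let $\mathcal F$ be the $\sigma$-field generated by $B$ and $(\bar x_j)_{j\in B}$. Given $\mathcal F$, the points $\bar x_i$ with $i\in\mathcal R$ are i.i.d. augmented points conditioned to be resonant. By Markov's inequality, $\mathbb P(\Omega^c\mid\mathcal F)$ is negligible on an overwhelming event.

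In this section we fix an outcome of $\mathcal F$ in that event, and all expectations are conditional on it. The conclusions of Sections 3 and 5 that involve only $B$ then hold surely. Every random variable whose expectation we take is polynomially bounded, so $\Omega^c$ contributes negligibly. We write $\mathbb E_i$ for integration over $\bar x_i$ alone.

### 6.1 From degrees to levels

We first move the eigenvalue $\lambda_*$ out of the way. For $S\subset\mathcal R$, put
$$
H_S=L_{B\cup S}+\phi\phi^\top,\qquad G_S(z)=(H_S-z)^{-1},\qquad G_*=G_\emptyset(\lambda_*).
$$
By Proposition 6, $\|G_\emptyset(z)\|\le4\ell$ when $|\operatorname{Re}z-\lambda|\le1/(4\ell)$.

For resonant $y$, let $w=(W(y,\bar x_j))_{j\in B}$. By (3.1) and (3.3), $\max_jw_j\le\delta$ and $\sum_jw_j=D(y)+O(\delta)$, so $\|w\|\le\delta$. Define the *level* of $y$ by
$$
\tau(y)=\sum_jw_j-w^\top\big(H_\emptyset+\operatorname{diag}w-\lambda_*\big)^{-1}w=D(y)+O(\delta).
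$$
The correction may be much larger than $\eta$, so it cannot be dropped. It does, however, leave the distribution almost unchanged.

**Lemma 8.** *Let $Y$ be a fresh augmented point. On the event that $Y$ is resonant, $(Q_Y,\tau(Y))$ has a density with respect to $\mu(dx)\,dt$. This density is at most $Cp_n$, vanishes for $|t-\lambda|>1/\ell+\delta$, and equals $q(x)(1+O(\delta+|t-\lambda|))$ for $|t-\lambda|<1/\ell-\delta$.*

*Proof.* Fix $Q_y$ and $\hat h=h_y/\|h_y\|$, and parametrize $y$ by $t=D(y)$. A resonant point has $\|h_y\|\ge s$. Hence
$$
t\,\partial_t\log g_y(x)=1+\frac{\langle Q_y-x,\hat h\rangle}{\|h_y\|}=1+O\big(\|Q_y-x\|^2/s\big).
$$
Points $x$ with $\|Q_y-x\|>s\ell$ contribute negligibly to $w_j$ and to its derivative. Thus $t\,\partial_tw_j=(1+O(\delta))w_j$, up to a negligible error. The first term of $\tau$ therefore has derivative $1+O(\delta)$, and the second has derivative $O(\delta)$. Now change variables from $t$ to $\tau$ in Lemma 2(ii). ∎

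The probability of being resonant is of order $p_n/\ell$. So for $i\in\mathcal R$, the pair $(Q_i,\tau_i)$ has density at most $C\ell$. Let $\Lambda$ be the diagonal matrix with entries $\Lambda_j=1$ on $B$ and $\Lambda_j=s$ on $\mathcal R$. Then $a(\bar x_j)\le C\Lambda_j^2$. For $\operatorname{Im}z\ge c\eta$ and $j\ne i$, the bound (3.1) yields
$$
\mathbb E_i\frac1{|\tau_i-z|}\lesssim1,\qquad \mathbb E_i\frac{W_{ij}}{|\tau_i-z|}\lesssim\frac{\Lambda_j^2}n. \tag{6.1}
$$

### 6.2 Adding one vertex

Fix $\zeta$ with $\operatorname{Im}\zeta>0$; constants may depend on it. We consider $z=\lambda_*+\eta\zeta$, and also $z=\lambda_*+\mathrm it$ with $\eta\le t\le1$.

For $i\in S$, put $S'=S\setminus\{i\}$, $G=G_S(z)$ and $G'=G_{S'}(z)$. Note that $G'$ does not depend on $\bar x_i$. Let $U=\operatorname{diag}(\sqrt{W_{ij}})_{j\in B\cup S'}$ and $b=U\mathbf 1$. Then
$$
H_S=\begin{pmatrix}b^\top b&-(Ub)^\top\\-Ub&H_{S'}+U^2\end{pmatrix}.
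$$
With $G''=(H_{S'}+U^2-z)^{-1}$, the resolvent identity gives
$$
K:=(1+UG'U)^{-1}=1-UG''U,\qquad UG''=KUG'.
$$
Write $v=G\phi=(v_i,v')$. Since $\phi_i=0$, block elimination gives
$$
G_{ii}=\frac1{b^\top Kb-z},\qquad v_i=G_{ii}\,b^\top KUG'\phi,\qquad bv_i-Uv'=K(bv_i-UG'\phi). \tag{6.2}
$$
The same algebra shows that $b^\top(1+UG_*U)^{-1}b=\tau_i+\sum_{j\in S'}W_{ij}$. Also $\|UG_*U\|\le\delta$.

We measure the influence of the other resonant vertices on $i$ by
$$
\Xi_i=\|U(G'-G_*)U\|+\sum_{j\in S'}W_{ij}.
$$
Call $i$ *good* if $\Xi_i\le c_2|\tau_i-z|$, where $c_2$ is a small constant, and *bad* otherwise. Since $|\tau_i-z|\le2$, every good $i$ satisfies
$$
\|b\|\le C,\quad \|K-1\|\le\delta+C\Xi_i,\quad |G_{ii}^{-1}-(\tau_i-z)|\le C\Xi_i,\quad |G_{ii}|\le\frac2{|\tau_i-z|}. \tag{6.3}
$$
For bad $i$ we use $|G_{ii}|\le1/\operatorname{Im}z$. In both cases,
$$
\Big|G_{ii}-\frac1{\tau_i-z}\Big|\le\frac{C\,\Xi_i}{|\tau_i-z|\operatorname{Im}z}. \tag{6.4}
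$$

The next proposition is the central estimate. It says that, on average, $\Xi_i$ is much smaller than $\eta$.

**Proposition 9.** *For $z=\lambda_*+\eta\zeta$ and every $S\subset\mathcal R$,*
$$
\mathbb E\sum_{i\in S}\frac{\Xi_i}{|\tau_i-z|}\le\delta\,n\eta^2 .
$$

*Proof.* We bound $\Xi_i$ by a trace norm, and then bound the trace norm in terms of the $\Xi_i$. Steps 1 and 2 apply to all the values of $z$ introduced above.

*Step 1: averaging over one vertex.* Let $X$ be a matrix that does not depend on $\bar x_i$. For a unit vector $\xi$, (6.1) gives $\mathbb E_i[\|U\Lambda^{-1}\xi\|^2/|\tau_i-z|]\lesssim1/n$. The singular value decomposition of $\Lambda X\Lambda$ then gives
$$
\mathbb E_i\frac{\|UXU\|}{|\tau_i-z|}\lesssim\frac{\|\Lambda X\Lambda\|_1}n .
$$
Moreover, $\|U(G_\emptyset(z)-G_*)U\|\le\delta\operatorname{Im}z$, and $s^2\#\mathcal R/n\le\delta\operatorname{Im}z$. Therefore
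$$
\mathbb E_i\frac{\Xi_i}{|\tau_i-z|}\lesssim\frac1n\|\Lambda(G'-G_\emptyset)\Lambda\|_1+\delta\operatorname{Im}z. \tag{6.5}
$$

*Step 2: the trace norm.* Let $\Pi$ be the coordinate projection onto $B$, and let $F=\Pi(H_S-H_\emptyset)$. Thus $(Fu)_j=\sum_{i\in S}W_{ij}(u_j-u_i)$ for $j\in B$. On $\Omega$ we have $\|F\|\le\delta$, by (5.1). The identity $\Pi(H_S-z)G=\Pi$ gives
$$
\Pi G=G_\emptyset-G_\emptyset FG. \tag{6.6}
$$

We claim that $\|G_\emptyset FG_\emptyset\|_1\le\delta n\eta$. For $j\in V_0$, (3.1) and (3.3) show that the $j$th column of $(W_{jj'})_{j,j'\in B}$ has norm at most $\delta D_j$. Since $D_j>T$, it follows that
$$
\|(H_\emptyset-z)e_j-D_je_j\|\le\delta D_j .
$$
Applying $G_\emptyset$ gives $\|G_\emptyset e_j\|\le\delta$. For $j\notin V_0$ we use $\|G_\emptyset\|\le4\ell$ and the second bound in (3.3). Hence
$$
\|G_\emptyset FG_\emptyset\|_1\le\sum_{i\in S}\sum_{j\in B}W_{ij}\|G_\emptyset e_j\|^2\le\delta\,\#S,
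$$
which proves the claim.

Let $X=G-G_\emptyset$, and let $G_{SS}$ be the $S\times S$ block of $G$. By (6.6), $\|\Pi X\|_1\le\delta n\eta+\delta\|X\|_1$. Since $X^\top=X$, we also have $\|X\|_1\le2\|\Pi X\|_1+\|G_{SS}\|_1$. Combining these bounds, we find that on $\Omega$
$$
\|\Lambda X\Lambda\|_1\le2\|\Pi X\|_1+s^2\|G_{SS}\|_1\le\delta\big(n\eta+\|G_{SS}\|_1\big). \tag{6.7}
$$

*Step 3: closing the estimate.* Let $(E_\alpha,\xi_\alpha)$ be the orthonormal eigenpairs of $H_S$, and define
$$
\mathsf m_S=\sum_\alpha\frac{\|\xi_\alpha|_S\|^2}{|E_\alpha-\lambda_*-\mathrm i\eta|},\qquad \mathsf m=\max_{S\subset\mathcal R}\mathbb E\,\mathsf m_S<\infty .
$$
For each of our values of $z$, we have $\|G_{SS}\|_1\le C\mathsf m_S$. Insert (6.7), applied to $S'$, into (6.5), and sum over the at most $n\eta$ indices $i$. This gives
$$
\mathbb E\sum_{i\in S}\frac{\Xi_i}{|\tau_i-z|}\le\delta\,(n\eta+\mathsf m)\operatorname{Im}z. \tag{6.8}
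$$
By (6.1) and (6.4), it follows that $\mathbb E\sum_{i\in S}|G_{ii}|\lesssim n\eta+\delta\mathsf m$.

For real $x$,
$$
\frac1{|x-\mathrm i\eta|}\le2+5\int_\eta^1\frac{dt}{x^2+t^2}.
$$
Indeed, if $\varrho=|x-\mathrm i\eta|<1/2$, it suffices to integrate over $[\varrho,2\varrho]$. Consequently
$$
\mathsf m_S\le2\,\#S+5\int_\eta^1\sum_{i\in S}\operatorname{Im}G_{ii}(\lambda_*+\mathrm it)\,\frac{dt}t .
$$
Taking expectations gives $\mathsf m\lesssim n\eta+\delta\mathsf m$, and so $\mathsf m\lesssim n\eta$. The proposition now follows from (6.8). ∎

### 6.3 From the graph to independent terms

From now on $z=\lambda_*+\eta\zeta$. Put $\Sigma=-\phi^\top FG\phi$. Since $G_\emptyset\phi=\phi/(1-\eta\zeta)$, the identity (6.6) gives
$$
\phi^\top G\phi=\frac{1+\Sigma}{1-\eta\zeta}. \tag{6.9}
$$

**Proposition 10.** *For every $S\subset\mathcal R$, we have $\mathbb E|\Sigma|\lesssim\eta$ and*
$$
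\mathbb E\Big|\Sigma-\frac{\lambda^2}n\sum_{i\in S}\frac{f(Q_i)^2}{\tau_i-z}\Big|\le\frac{C\eta}\ell .
$$

*Proof.* By (6.2), $\Sigma=\sum_{i\in S}\Sigma_i$, where
$$
\Sigma_i=\sum_{j\in B}W_{ij}\phi_j(v_i-v_j)=(U\phi)^\top K\big(G_{ii}\,bb^\top K-1\big)UG'\phi .
$$
We compare this with
$$
\Sigma_i^0=\frac{(b^\top U\phi)^2}{\tau_i-z}-\|U\phi\|^2 .
$$
By Lemma 7, $\|U\phi\|\lesssim n^{-1/2}$ and $|\Sigma_i^0|\lesssim1/(n|\tau_i-z|)$. Let $\mathsf v=\max_S(\mathbb E\|G_S\phi\|^2)^{1/2}$.

*Good indices.* By (6.3) and (6.4),
$$
|\Sigma_i-\Sigma_i^0|\lesssim\frac{\delta+\Xi_i/\eta}{n|\tau_i-z|}+\frac{\|U(G'\phi-\phi)\|}{\sqrt n\,|\tau_i-z|}.
$$
The first terms have total expectation at most $\delta\eta$, by (6.1) and Proposition 9. If $\xi$ does not depend on $\bar x_i$, then Cauchy–Schwarz and (6.1) give
$$
\mathbb E_i\frac{\|U\xi\|}{\sqrt n\,|\tau_i-z|}\lesssim\frac{\|\Lambda\xi\|}n. \tag{6.10}
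$$
On $\Omega$, (6.6) gives $\|\Lambda(G'\phi-\phi)\|\le\delta(1+\|G'\phi\|)$. So the second terms have total expectation at most $\delta\eta(1+\mathsf v)$.

*Bad indices.* By Proposition 9, their number $n_{\rm b}$ satisfies $\mathbb En_{\rm b}\le\delta n\eta^2$. On $\Omega$, (3.3) gives
$$
\sum_{i\in S}\sum_{j\in B}W_{ij}|v_i-v_j|^2\le C\|v\|^2 .
$$
Lemma 7 and Cauchy–Schwarz then give
$$
\sum_{i\text{ bad}}\big(|\Sigma_i|+|\Sigma_i^0|\big)\lesssim\sqrt{\frac{n_{\rm b}}n}\,\|v\|+\frac{n_{\rm b}}{n\eta}.
$$
The expectation is again at most $\delta\eta(1+\mathsf v)$.

*Bounding $\mathsf v$.* We have shown that $\mathbb E|\Sigma-\sum_i\Sigma_i^0|\le\delta\eta(1+\mathsf v)$. Also $\mathbb E\sum_i|\Sigma_i^0|\lesssim\eta$, by (6.1). By (6.9),
$$
\|G\phi\|^2=\frac{\operatorname{Im}\phi^\top G\phi}{\operatorname{Im}z}\le C\Big(1+\frac{|\Sigma|}\eta\Big).
$$
Thus $\mathsf v^2\lesssim1+\delta\mathsf v$, and so $\mathsf v\lesssim1$. This gives $\mathbb E|\Sigma|\lesssim\eta$ and $\mathbb E|\Sigma-\sum_i\Sigma_i^0|\le\delta\eta$.

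*Identifying the terms.* By (6.10) and Proposition 6, replacing $\phi$ by $\Pi\mathbf f$ in all the $\Sigma_i^0$ costs at most $\delta\eta$ in expectation. By (3.1) and (3.3),
$$
\sqrt n\,b^\top U\Pi\mathbf f=\tau_if(Q_i)+O(\delta),\qquad n\|U\Pi\mathbf f\|^2\le C .
$$
Also $|\tau_i^2-\lambda^2|\le C|\tau_i-z|+\delta$. The remaining error in the $i$th term is therefore at most $C/n+\delta/(n|\tau_i-z|)$. Since $\#S\le Cn\eta/\ell$, the proof is complete. ∎

## 7 Proofs of the main results

Take $S=\mathcal R$, and define
$$
t_i=\frac{\tau_i-\lambda_*}\eta,\qquad \Phi_n(\zeta)=\frac{\lambda^2}{n\eta^2}\sum_{i\in\mathcal R}\frac{f(Q_i)^2}{t_i-\zeta}.
$$
We use two random measures. The measure $\sigma_n$ puts mass $O_j$ at $(\hat\lambda_j-\lambda_*)/\eta$. The measure $\varsigma_n$ puts mass $\|\xi_\alpha|_{\mathcal R}\|^2$ at $(E_\alpha-\lambda_*)/\eta$, where $(E_\alpha,\xi_\alpha)$ are now the eigenpairs of $\hat H=\mathcal L_{\rm aug}+\phi\phi^\top$.

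By (6.9) and the Sherman–Morrison formula,
$$
\eta\,\phi^\top(L_{B\cup\mathcal R}-z)^{-1}\phi=-\frac{1+\Sigma}{\zeta+\Sigma/\eta}.
$$
Restoring the edge cutoff changes the resolvents negligibly. Replacing $\phi$ by $\mathbf f/\|\mathbf f\|$ changes the left side by at most $\delta$. Since $\operatorname{Im}\Phi_n\ge0$, Proposition 10 gives
$$
\int\frac{d\sigma_n(x)}{x-\zeta}=-\frac1{\zeta+\Phi_n(\zeta)}+o_{\mathbb P}(1). \tag{7.1}
$$
Likewise, (6.4) and Proposition 9 give
$$
\int\frac{d\varsigma_n(x)}{x-\zeta}=\sum_{i\in\mathcal R}\frac1{t_i-\zeta}+o_{\mathbb P}(n\eta^2). \tag{7.2}
$$

Suppose that $|E_\alpha-\lambda|\le1/(4\ell)$. On $\Omega$, the rows in $B$ of the eigenvalue equation give $\|(H_\emptyset-E_\alpha)\Pi\xi_\alpha\|\le\delta$, and hence $\|\Pi\xi_\alpha\|\le\delta$. So on bounded intervals, $\varsigma_n$ counts the rescaled eigenvalues of $\hat H$ up to a factor $1+O(\delta)$. By rank-one interlacing, the numbers of eigenvalues of $\hat H$ and of $\mathcal L_{\rm aug}$ in any interval differ by at most one.

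Let $\vartheta_n$ be the ratio of $\#\mathcal R$ to its unconditional mean. It is $O_{\mathbb P}(1)$, and it tends to one in probability if $\chi>0$. Given $\mathcal F$, the points $(Q_i,t_i)$ are i.i.d. By Lemma 8, their total intensity is
$$
\vartheta_n\,n\eta\,q(x)\big(1+O(\delta+\eta|t|)\big)\,\mu(dx)\,dt\qquad\text{for }\eta|t|<1/\ell-\delta. \tag{7.3}
$$
Its density is at most $C\vartheta_nn\eta p_n$ everywhere, and it vanishes for $\eta|t|>1/\ell+\delta$. Since $\int_{-A}^A(t-\zeta)^{-1}dt=\mathrm i\pi+O(1/A)$, we obtain
$$
\mathbb E[\Phi_n(\zeta)\mid\mathcal F]=\vartheta_n\frac{p_n}\eta\big(\mathrm i\pi\lambda^2A_2+o(1)\big),\qquad \operatorname{Var}(\Phi_n(\zeta)\mid\mathcal F)\le\frac{C\vartheta_np_n}{n\eta^3}. \tag{7.4}
$$

We use the standard fact that positive measures converge vaguely when their integrals of $\operatorname{Im}(x-\zeta)^{-1}$ converge to those of the limit, for a countable dense set of $\zeta$ in the upper half-plane.

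### 7.1 Proof of Theorem 4

Here $\eta=p_n$ and $n\eta^2\to\infty$. By (7.4), $\Phi_n(\zeta)\to\mathrm i\gamma$ in probability, where $\gamma=\pi\lambda^2A_2=\gamma_n/\eta$. The function $-1/(\zeta+\mathrm i\gamma)$ is the Stieltjes transform of the Cauchy law with scale $\gamma$. So (7.1) proves the first claim.

The computation in (7.4), with $1$ in place of $\lambda^2f^2$, shows that
$$
\frac1{n\eta^2}\sum_{i\in\mathcal R}\frac1{t_i-\zeta}\to\mathrm i\pi A_0 .
$$
By (7.2), $\varsigma_n/(n\eta^2)$ converges vaguely in probability to $A_0\,dx$. Since $n\eta^2A_0\gamma=M_n\to\infty$, interlacing proves the second claim. ∎

### 7.2 Proof of Theorem 3

If $\chi=\infty$, then $\sigma_n$ converges to a probability measure without atoms. Hence $\max_jO_j\to0$ in probability, and (4.1) follows.

Suppose now that $\chi<\infty$. Then $n\eta^2=1$, and $\sqrt n\,p_n\to\kappa:=\chi/(\sqrt{2\pi}\lambda A_1)$.

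*Step 1: the Poisson limit.* Let $(X_i,T_i)$ be a Poisson process on $\mathcal M\times\mathbb R$ with intensity $\kappa\rho^{-2/\theta_\infty}d\mu\,dt$. It is empty if $\kappa=0$. Define
$$
\Phi(\zeta)=\lim_{A\to\infty}\sum_{|T_i|\le A}\frac{\lambda^2f(X_i)^2}{T_i-\zeta}.
$$
The sum of $f(X_i)^2/T_i$ over $1<|T_i|\le A$ is an $L^2$-bounded martingale in $A$, and the rest of the series converges absolutely. So $\Phi$ is almost surely meromorphic on $\mathbb C$. Every $T_i$ is a pole, because the nodal set of $f$ has measure zero. A fixed shift of the summation window changes the sum by $o_{\mathbb P}(1)$. Hence $\Phi(\cdot+x)$ has the law of $\Phi$ for each real $x$.

By (7.3), the points $(Q_i,t_i)$ converge in law to this process on bounded windows. The terms of $\Phi_n$ with $|t_i|>A$ have conditional mean $O(\vartheta_n/A)+o_{\mathbb P}(1)$ and conditional variance $O(\vartheta_n/A)$. The same holds for the sum in (7.2). Thus both sums converge jointly in law, at countably many $\zeta$, to their Poisson counterparts.

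By (7.1), (7.2) and Skorokhod's representation theorem, we may assume that almost surely $\sigma_n\to\sigma$ and $\varsigma_n\to\varsigma$ vaguely. Here $\varsigma$ is the counting measure of $\{T_i\}$, and $\sigma$ has Stieltjes transform $-1/(\zeta+\Phi(\zeta))$. This function is meromorphic and real on the real axis. Therefore $\sigma$ consists of atoms at the real roots of $x+\Phi(x)=0$, with masses
$$
\mathsf o(x)=\frac1{1+\Phi'(x)}.
$$

*Step 2: the law of the masses.* For bounded measurable $\Psi\ge0$, let
$$
I(u)=\sum_{x:\,x+\Phi(x)=u}\mathsf o(x)\Psi(\mathsf o(x)).
$$
By stationarity, the law of $I(u)$ does not depend on $u$. Change variables $u=x+\Phi(x)$ between consecutive poles, and then use stationarity again:
$$
\begin{aligned}
\mathbb EI(0)=\mathbb E\int_0^1I(u)\,du
&=\int_{\mathbb R}\mathbb E\big[\mathbf 1\{x+\Phi(x)\in[0,1]\}\,\Psi(\mathsf o(x))\big]dx\\
&=\int_{\mathbb R}\mathbb E\big[\mathbf 1\{x+\Phi(0)\in[0,1]\}\,\Psi(\mathsf o(0))\big]dx=\mathbb E\,\Psi(\mathsf o(0)).
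\end{aligned}
$$
The total mass of $\sigma$ is at most one. Taking $\Psi=1$ shows that it equals one almost surely.

Next, $\int_{\mathbb R}(1-e^{-c/t^2})\,dt=2\sqrt{\pi c}$. Campbell's formula therefore gives, for $u\ge0$,
$$
\mathbb Ee^{-u\Phi'(0)}=e^{-2\sqrt{\pi u}\,\kappa\lambda A_1}=e^{-\chi\sqrt{2u}}=\mathbb Ee^{-u\chi^2/Z^2}.
$$
So $\mathsf o(0)$ has the law of $Z^2/(Z^2+\chi^2)$.

*Step 3: each atom comes from one eigenvector.* Around an atom $x$ of $\sigma$, choose a compact interval $J$ containing no other atom and no $T_i$. Then $\varsigma_n(J)\to0$, so eventually $\hat H$ has no eigenvalue in $\lambda_*+\eta J$. By interlacing, $\mathcal L_{\rm aug}$ has at most one eigenvalue there. Since $\sigma_n(J)\to\mathsf o(x)$, a single overlap converges to $\mathsf o(x)$.

Finitely many atoms carry all but an arbitrarily small part of the unit mass of $\sigma$. Hence $\sum_jO_j\Psi(O_j)\to I(0)$ for continuous $\Psi\ge0$. Bounded convergence, Step 2 and linearity prove (4.1).

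The two equivalences follow from (4.1) with $\Psi(x)=x$, because
$$
(\max_jO_j)^2\le\sum_jO_j^2\le\max_jO_j .
$$
Finally, at most one overlap exceeds $t\ge1/2$. So (4.2) is (4.1) for $\Psi(x)=x^{-1}\mathbf 1\{x>t\}$. This choice is allowed because the limit law has no atoms when $0<\chi<\infty$. ∎

### 7.3 Proof of Theorem 5

By the Eckart–Young theorem, the columns of $Y^*$ span the first $k$ vectors of an orthonormal eigenbasis. For that basis, $\operatorname{err}(k)=\sum_{j>k}O_j$.

By Proposition 6, $\|(\mathcal L_{\rm aug}-\lambda)\phi\|\le\delta$ on $\Omega$. So the eigenvalues outside $[\lambda-1/\ell,\lambda+1/\ell]$ carry total overlap at most $\delta$.

Let $t=\lambda\pm1/\ell$. By Proposition 6 and Weyl's inequality, the number of eigenvalues at most $t$ lies between $\#\{i:D_i\le t-\delta\}$ and $l+\#\{i:D_i\le t+\delta\}$. By Lemma 2(ii), both sets have binomial cardinalities with mean $(1+o(1))N_n\to\infty$. This proves the first claim.

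If $\chi=\infty$, let $k_*=\#\{j:\hat\lambda_j\le\lambda_*\}$. The same counts give $k_*=(1+o_{\mathbb P}(1))N_n$. By the second part of Theorem 4, the eigenvalue of index $k_*+\lfloor xM_n\rfloor$ equals $\lambda_*+\gamma_n(x+o_{\mathbb P}(1))$. The first part of that theorem then gives the stated limit. ∎

## Appendix A. Proof of Lemma 2

*(i)* Since $\mathcal M$ is smooth and compact, $|\langle h_y,Q_y-x\rangle|\le C\|h_y\|\|Q_y-x\|^2$ for all $x\in\mathcal M$. Hence
$$
\|y-x\|^2=\|h_y\|^2+(1+O(s\ell))\|Q_y-x\|^2, \tag{A.1}
$$
which is the first claim. It implies
$$
\hat g_y(x)\hat g_{y'}(x)\le Cs^{-2m}e^{-\|Q_y-Q_{y'}\|^2/10s^2}e^{-\|Q_y-x\|^2/4s^2}.
$$
Integration over $x$ gives the second claim. Using normal coordinates, we also obtain, for each fixed smooth $\psi$,
$$
\int\hat g_y\psi\,d\mathcal V=\psi(Q_y)+O(\delta). \tag{A.2}
$$

*(ii)* By (A.1) and the same integration, the density of $\bar x_i$ at $y\in\mathcal N$ is
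$$
(1+O(\delta))\,\rho(Q_y)\,(2\pi\theta s^2)^{-\nu}e^{-\|h_y\|^2/2\theta s^2}.
$$
The coordinates $(Q,h)$ have Jacobian $1+O(s\ell)$. So on $\mathcal N$, up to a factor $1+O(\delta)$, the point $Q$ has law $\mu$ and $h$ is a centered Gaussian normal vector with covariance $\theta s^2I$.

Under this reference law, $\mathsf g=\|h\|^2/(2\theta s^2)$ has the Gamma$(\nu)$ distribution, and $D(y)=D(Q)e^{-\theta\mathsf g}$. The conditional density of $D(y)$ given $Q=x$ is thus
$$
\frac{(\log(D(x)/t))^{\nu-1}}{\Gamma(\nu)\,\theta^\nu\,t}\Big(\frac t{D(x)}\Big)^{1/\theta},\qquad D(x)=\frac{(1+\theta)^\nu\rho(x)^2}{s^2}.
$$
Let $q(x)$ be its value at $t=\lambda$. Its logarithmic derivative is bounded on $[\lambda/2,2\lambda]$, which gives the density claim. The last claim follows from the tail estimate $\mathbb P(\mathsf g>u)\sim u^{\nu-1}e^{-u}/\Gamma(\nu)$.

*(iii)* First let $V=\{1,\dots,n\}$. Under the reference law, $a=(1+\theta)^\nu e^{-\theta\mathsf g}$ has mean one and is independent of $Q$. Also
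$$
\langle v,y-x\rangle=\langle v,Q_y-x\rangle+O(s\ell\|Q_y-x\|).
$$
So each average in (3.2) has mean $\rho(x)+O(\delta)$. For $1\le T\le1/s$, the Gamma tail shows that the average
$$
\Upsilon(x)=\frac1{ns^m}\sum_{j\notin V_0}e^{-\|Q_j-x\|^2/10s^2}
$$
has mean $\lesssim s^{1/\theta}$.

These four quantities are averages of i.i.d. terms in $[0,Cs^{-m}]$ with bounded means. Their Lipschitz constants in $(x,v)$ are polynomial in $n$. Bernstein's inequality on a net of polynomial size shows that, with overwhelming probability, all their deviations are $\lesssim(ns^m)^{-1/2}$, uniformly in $(x,v)$.

Thus there is $c_0>0$, independent of $T$, such that $\Upsilon$ and the errors in (3.2) and (A.2) are at most $n^{-c_0}$. Choose $c_1=\min\{\beta,c_0/3\}$.

Deleting vertices outside $V_0$ changes the averages in (3.2) by at most $C\Upsilon(x)$, so (3.2) holds for every $V\supset V_0$. The first sum in (3.3) equals $s^{-2}\int g_yr_V\,d\mu$, which is $D(y)(1+O(n^{-c_0}))$ by (A.2). The second sum is at most $CT\,\Upsilon(Q_y)$, by (3.1). This proves (3.3).

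Integrating $\Upsilon$ over $\mathcal M$ gives $n-\#V_0\le\delta n$. Finally, $\#\mathcal R$ is binomial with mean of order $np_n/\ell$. Since $n\eta\ge c\max\{np_n,\sqrt n\}$, Chernoff's bound gives $\#\mathcal R\le Cn\eta/\ell$ with overwhelming probability. ∎

## Appendix B. Proof of Lemma 7

We use the notation of Section 5.1 with $V=B$. Put
$$
\deg_i=\sum_{j\in B}W_{ij},\qquad (\mathcal J\psi)_i=\frac1{s^2\deg_i}\int\psi\,g_i\,r\,d\mu,\qquad P=\mathcal I\mathcal J,\qquad d\tilde\mu=r^2d\mu .
$$
Both $\mathcal I$ and $\mathcal J$ are averaging operators. The definitions give
$$
(L_Bu)_i=\deg_i\,(u-\mathcal J\mathcal Iu)_i,\qquad \int\psi\,\mathcal Iu\,d\tilde\mu=\frac{s^2}n\sum_i\deg_i\,u_i(\mathcal J\psi)_i .
$$
So $P$ is a self-adjoint Markov operator on $L^2(\tilde\mu)$. Below, all function norms refer to $\tilde\mu$, which is comparable to $\mathcal V$. By (5.3),
$$
c\|\nabla P\psi\|_{L^2}^2\le\mathcal E_B(\mathcal J\psi)=\frac{\langle\psi,P\psi\rangle-\|P\psi\|_{L^2}^2}{s^2}\le\frac{\|\psi\|_{L^2}^2-\|P\psi\|_{L^2}^2}{s^2}. \tag{B.1}
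$$

*Smoothing.* We follow the argument of Nash (1958). His inequality on a closed manifold states that
$$
\|\psi\|_{L^2}^{2+4/m}\le C\big(\|\nabla\psi\|_{L^2}^2+\|\psi\|_{L^2}^2\big)\|\psi\|_{L^1}^{4/m}.
$$
Let $\|\psi\|_{L^1}=1$ and $b_j=\|P^j\psi\|_{L^2}^2$. The sequence $b_j$ is nonincreasing, and $b_1\le Cs^{-m}$ by (3.1) and (3.3). By (B.1),
$$
b_{j+1}^{1+2/m}\le C\big(s^{-2}(b_j-b_{j+1})+b_{j+1}\big).
$$
Hence $b_j\ge(1+cs^2\ell^4)b_{j+1}$ as long as $b_{j+1}\ge\ell^{2m}$.

Let $j_0=\lfloor(s\ell)^{-2}\rfloor$. If $b_{j_0}\ge\ell^{2m}$, then $b_1\ge e^{c\ell^2}$, which is impossible. Thus $\|P^{j_0}\|_{L^1\to L^2}\le\ell^m$. By duality, $\|P^{j_0}\|_{L^2\to L^\infty}\le\ell^m$.

*The eigenvector.* Let $u=\sqrt n\,\phi$ and $\psi=\mathcal Iu$. Jensen's inequality gives $\|\psi\|_{L^2}\le C$. The eigenvalue equation reads
$$
u_i-(\mathcal J\psi)_i=\lambda_*u_i/\deg_i. \tag{B.2}
$$
No vertex of $B$ is resonant, so $|\deg_i-\lambda_*|\ge c\deg_i/\ell$. Therefore $\max_i|u_i|\le C\ell\|\psi\|_{L^\infty}$.

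Apply $\mathcal I$ to (B.2). Since $g_i/\deg_i\le Cs^2\hat g_i$, the estimate (3.2) gives
$$
\|\psi-P\psi\|_{L^\infty}\le Cs^2\ell\,\|\psi\|_{L^\infty}.
$$
Telescoping over $j_0$ steps, we obtain
$$
\|\psi\|_{L^\infty}\le\|P^{j_0}\psi\|_{L^\infty}+Cj_0s^2\ell\,\|\psi\|_{L^\infty}\le C\ell^m+\frac C\ell\|\psi\|_{L^\infty}.
$$
Hence $\|\psi\|_{L^\infty}\le C\ell^m$, and $\max_i|u_i|\le C\ell^{m+1}$. ∎
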